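# Stable Sparse Wavelet Representations on Arbitrary Univariate Designs

Claude

*Autonomous unpublished manuscript*

Antoniadis and Fan fitted irregularly spaced data by deleting rows from a wavelet matrix and penalizing the coefficients. We ask whether the coefficients can then still be estimated both sparsely and stably. The usual penalties fail already for the Haar basis. One missing observation can give the global minimizers for the hard-thresholding and SCAD penalties unbounded variance, and on a fine grid the $L_1$ penalty can spend $n$ terms on a constant. We show that the answer is nevertheless yes. Take the Haar basis, or any periodized orthonormal wavelet basis with a continuous, compactly supported scaling function. For every subset of the grid, there is a Lipschitz interpolator that represents each $k$-term signal by at most $Ck$ wavelets, where $C$ depends on the wavelet alone. Under Gaussian noise of known variance, this yields an estimator with bounded variance, an oracle inequality, and $O(k)$ expected terms. The Lipschitz constant and the variance bound depend on the design, and the former cannot be bounded uniformly. The general construction is not claimed to be efficient. For the Haar basis we give a fast algorithm based on medians.

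KEY WORDS: Instability; Irregular designs; Nonlinear interpolation; Oracle inequalities; Penalized least squares; Sparsity.

## 1. INTRODUCTION

Wavelet thresholding describes a noisy curve by a short list of coefficients (Donoho and Johnstone 1994). On a regular grid this list is also stable: however strong the signal, noise moves each entry by a bounded amount in mean square. Several methods carry thresholding over to irregular designs, among them those of Hall and Turlach (1997), Kovac and Silverman (2000), and Haris, Simon, and Shojaie (2018). Their theory concerns the fitted curve. This article concerns the list of coefficients.

We work in the model of Antoniadis and Fan (2001). Let $W$ be an orthogonal wavelet transform on a grid of $N=2^J$ points, and let the design $X$ be any $n\ge1$ of these points. With $A$ the corresponding $n$ rows of $W^T$, the data are

$$Y=A\theta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n). \tag{1.1}$$

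The penalized least squares estimator minimizes

$$2^{-1}\|Y-A\theta\|^2+\sum_{i=1}^N p_\lambda(|\theta_i|). \tag{1.2}$$

For $n=N$, Antoniadis and Fan studied which penalties make the solution sparse, continuous, and nearly unbiased. The smoothly clipped absolute deviation (SCAD) penalty achieves all three. For $n<N$, they used the same penalties and started the computation from a Sobolev interpolator. They did not examine whether sparsity and stability remain compatible once rows are deleted.

The difficulty is present even without noise. Call a map $R:\mathbb R^n\to\mathbb R^N$ an *interpolator* if $AR(y)=y$ for all $y$, and write $\|\theta\|_0$ for the number of nonzero coordinates of $\theta$. The Sobolev interpolator is continuous but does not preserve sparsity. The sparsest interpolator preserves sparsity but is not continuous. Is there a continuous interpolator with

$$\|R(A\theta)\|_0\le C\|\theta\|_0\quad\text{for all }\theta, \tag{1.3}$$

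where $C$ does not depend on $N$ or on the design? We prove that there is, for the Haar basis and for all compactly supported orthonormal wavelets with a continuous scaling function. The statement is false for general orthogonal matrices, so the proof must use the structure of wavelets.

The closest earlier results obtain stability from uniqueness. Donoho, Elad, and Temlyakov (2006) proved stability of sparse representations in incoherent dictionaries. Babaie-Zadeh and Jutten (2010) extended this to every $k$ for which any $2k$ columns are independent. Zhang (2010) studied concave penalties under lower bounds on sparse eigenvalues. Such conditions hold only for very small $k$ here: one missing point makes $O(\log N)$ columns dependent, and a gap in the design makes some columns vanish. On the negative side, Breiman (1996) documented the instability of subset selection. Xu, Caramanis, and Mannor (2012) showed that an algorithm that never selects two identical features cannot be uniformly stable. Continuity of the coefficient map as a requirement on nonlinear approximation goes back to DeVore, Howard, and Micchelli (1989). We know of no earlier result giving (1.3) for wavelets without a condition on the design or on $k$.

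Section 2 relates stable estimators to Lipschitz interpolators and shows how the usual procedures fail. Section 3 states the main results, and Section 4 describes the construction. Section 5 lists what remains open. Proofs are collected in the appendices.

## 2. STABILITY OF PENALIZED WAVELET ESTIMATORS

### 2.1 Wavelet Matrices

We assume the following throughout.

*Condition W.* The scaling function $\varphi$ is compactly supported, has integral 1 and orthonormal integer translates, and satisfies $\varphi(x)=\sqrt2\sum_{s=0}^{L-1}h_s\varphi(2x-s)$, with $L$ even and $h_0h_{L-1}\ne0$. It is either continuous or the Haar function.

The condition covers the Daubechies wavelets, symmlets, and coiflets. Identify the grid with the circle $\mathbb Z/N\mathbb Z$, and count *heights* upward from the finest resolution. Let $\phi_{0,l}$ be the unit vectors. For $1\le j\le J$ and $l$ modulo $2^{J-j}$, set

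$$\phi_{j,l}=\sum_s h_s\phi_{j-1,2l+s},\qquad \psi_{j,l}=\sum_s(-1)^sh_{L-1-s}\phi_{j-1,2l+s}.$$

The columns of $W^T$ are the $\psi_{j,l}$ and $\phi_{J,0}$, and we call all of them wavelets. Let $V_j$ be the span of the $\phi_{j,l}$, so that $V_0\supset V_1\supset\cdots$. Write $D_{j,l}=[2^jl,2^j(l+1))$ for the dyadic intervals. Both $\phi_{j,l}$ and $\psi_{j,l}$ are supported in $D_{j,l}\cup\dots\cup D_{j,l+L-2}$, and we call $2^jl$ their *starting point*.

### 2.2 Stable Estimators and Lipschitz Interpolators

Continuity by itself asks little of an estimator, because a jump can be smoothed over a set of negligible probability. What matters is whether the jumps grow with the signal. We therefore call $\hat\theta$ *stable* if

$$\sup_\theta E\|\hat\theta-E\hat\theta\|^2<\infty\quad\text{and}\quad\sup_\theta E\|A\hat\theta-A\theta\|^2<\infty.$$

On the full grid, the soft, hard, and SCAD rules are stable, since each differs from $WY$ by a bounded amount. Every stable estimator behaves like a Lipschitz interpolator when the signal is strong.

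*Lemma 1.* If $\hat\theta$ is stable, there are a Lipschitz interpolator $R$ and a sequence $t_m\to\infty$ such that $\hat\theta(t_my+\epsilon)/t_m\to R(y)$ in probability for every $y$.

### 2.3 Failure of the Usual Procedures

Call a penalty *bounded* if it is nondecreasing, vanishes at 0, and has a finite positive limit $p_\infty$. The hard-thresholding, entropy, SCAD, and transformed $L_1$ penalties are bounded.

*Theorem 1.* Let $W$ be the Haar transform. In results 1–3, exactly one grid point is missing.

1. Let $J=2k-1$. For every stable estimator, there are a $\theta$ with $\|\theta\|_0\le k$ and a sequence $t_m\to\infty$ such that, under $t_m\theta$, at least $2k-1$ estimated coefficients diverge in probability.
2. Let $J\ge3$ be odd. For every bounded penalty, every measurable global minimizer of (1.2) has unbounded variance.
3. Every linear interpolator uses at least $J$ terms for some single column of $A$. Every interpolator satisfying (1.3) has Lipschitz constant at least $(2^{\lfloor J/(C+1)\rfloor}-1)^{1/2}$.
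4. Let $n$ be a power of 2, let $N=4n^2$, and let the design be equispaced. For a constant signal whose level tends to infinity, the $L_1$-penalized estimator with fixed $\lambda>0$ has $n$ nonzero terms with probability tending to 1.

Thus the constant in (1.3) cannot be below 2 for the Haar basis. The interpolator must be nonlinear, and its Lipschitz constant must be allowed to grow with $N$.

## 3. SPARSE LIPSCHITZ INTERPOLATORS

### 3.1 Existence on Every Design

For a set $S$ of wavelets, let $A_S$ denote the corresponding columns of $A$.

*Theorem 2.* Under Condition W, there is a constant $C$, depending only on $\varphi$, with the following property. For every $J$ and every design, there is a continuous, positively homogeneous interpolator $R$ with finitely many linear pieces such that each set $S$ of wavelets has an associated set $S^+$ with

$$|S^+|\le C|S|,\qquad \operatorname{supp}R(y)\subset S^+\ \text{ for all }y\in\operatorname{span}A_S. \tag{3.1}$$

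In particular, $R$ is Lipschitz and satisfies (1.3).

Property (3.1) is stronger than (1.3). The interpolator is not told $S$, which is generally not identifiable. Yet all signals from the model $S$, each processed separately, are represented within one model of comparable size.

Orthogonality of $W$ is not enough, as an adversary of the kind used for online set cover (Alon et al. 2009) shows. Take $r^2$ common coordinates. Give each $r$-subset of them $r$ private coordinates, and a group of $2r$ generic columns spanning these $2r$ coordinates. A representation of a vector with no private part uses either none or more than $r$ of the columns in a group. Now let $R$ be continuous and start from $y=0$. While $R(y)$ uses fewer than $r$ groups, add to $y$ a small multiple of a common unit vector that those groups do not cover. By continuity no group is dropped, and a new one must appear. We reach a signal with at most $2r$ terms for which $R$ uses more than $r^2$. Multiplying $A$ by $(AA^T)^{-1/2}$ makes its rows orthonormal and does not affect this conclusion.

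### 3.2 Stabilized Penalized Least Squares

Theorem 2 stabilizes the coefficients of a penalized fit without changing the fitted values.

*Theorem 3.* Assume Condition W and model (1.1). Let $\tilde\theta$ be a measurable global minimizer of (1.2) with a bounded penalty, and put $\hat\theta=R(A\tilde\theta)$. Then the following hold on every design.

1. The estimator $\hat\theta$ is stable, $A\hat\theta=A\tilde\theta$, and $\|\hat\theta\|_0\le C\|\tilde\theta\|_0$.
2. For the entropy penalty $p_\lambda(t)=2^{-1}\lambda^2I(t\ne0)$ with $\lambda^2=32\sigma^2\log N$,

$$E\|A\hat\theta-A\theta\|^2+C^{-1}\lambda^2E\|\hat\theta\|_0\le3\min_\beta\{\|A\beta-A\theta\|^2+\lambda^2\|\beta\|_0\}+46\sigma^2 .$$

Because $\|A\|=1$, the minimum is at most $\sum_i\min(\theta_i^2,\lambda^2)$. The corresponding inequality for $\tilde\theta$ is a standard model selection bound (Barron, Birgé, and Massart 1999). The new point is that it can be combined with bounded variance. The quantity that $\hat\theta$ estimates is $R(A\theta)$, an identifiable parameter with at most $C\|\theta\|_0$ nonzero entries.

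### 3.3 A Median Algorithm for the Haar Basis

The distinct nonempty sets $X\cap D$, with $D$ dyadic, form a binary tree with $n$ leaves. If a node $v$ has children $v'$ and $v''$, then $\chi_v=1_{v'}-1_{v''}$ is a multiple of a column of $A$. Call $v$ *marked* if it is the root or equals $X\cap D$ for more than one $D$. In that case $1_v$ is also a multiple of a column. Let $d(v)$ be the tree distance from $v$ to the nearest marked node. Because the indicator of a child of $v$ is $(1_v\pm\chi_v)/2$, we can fix an expansion of each $1_v$ in at most $d(v)+1$ columns.

The algorithm has three steps.

1. If $|v|\le2$, let $\mu_v$ be the mean of $y$ on $v$. Otherwise, split $v$ into one child and two grandchildren, fix a design point in each, and let $\mu_v$ be the median of the three data values.
2. Let $G_t(v)$ consist of the descendants at depth $t$ below $v$ and the leaves at smaller depth. Put $H_v=\max(1,\lceil d(v)/2\rceil)$. The root is a *checkpoint*, and so is every member of $G_{H_v}(v)$ when $v$ is an internal checkpoint. At a leaf put $m_v=y_v$. At an internal checkpoint put
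$$m_v=\operatorname*{median}_{0\le t<H_v}\sum_{u\in G_t(v)}2^{-\operatorname{dist}(u,v)}\mu_u .$$
3. Use the telescoping identity
$$y=m_{\rm root}1_X+\sum_{v\text{ internal checkpoint}}\Big[\sum_{u\in G_{H_v}(v)}m_u1_u-m_v1_v\Big]. \tag{3.2}$$
Write each bracket as a combination of $1_v$ and the $\chi_u$ at depth less than $H_v$ below $v$. Then substitute the fixed expansion of $1_v$.

*Theorem 4.* For the Haar basis on any design, this interpolator satisfies (1.3) with $C=108$. It has Lipschitz constant at most $5N^{5/2}$ and takes $O(n\log N)$ operations.

By Theorem 1, result 3, some power of $N$ in the Lipschitz constant is unavoidable.

## 4. CONSTRUCTION OF THE INTERPOLATOR

We first construct a rule, not necessarily continuous, that satisfies (3.1). Continuity will follow by triangulation. From now on, $C$ denotes constants depending only on $\varphi$. The *cost* $\kappa(f)$ of a function is the least number of wavelets needed to represent it on $X$. Cost is subadditive and is unchanged by nonzero scaling.

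### 4.1 Two Local Properties

A *pair* of height $j$ is a union of two adjacent dyadic intervals of that height. A function on $X$ is *regular* on such a pair if it agrees with an element of $V_j$ at the design points of the pair. Let $\tilde V_j$ be the space of functions that are regular on every pair of height $j$. These spaces decrease with $j$, and $\tilde V_0=\mathbb R^X$.

*Lemma 2.* There is an integer $c_1$, depending only on $\varphi$, such that the following hold whenever $2^{J-j}\ge100L$.

1. Let $0\le i\le j-c_1$. Each $f\in\tilde V_j$ agrees on $X$ with a combination of those $\phi_{i,l}$ that start in a pair of height $j$ meeting the support of $f$.
2. Let $j\ge c_1+2$. If $z\in V_j$ vanishes at the design points in the first and last eighths of a pair $P$ of height $j$, then $\kappa(z1_P)\le C$.

Both results rest on a dichotomy. An element of $V_j$ that vanishes at the design points of a dyadic interval is either zero there or reveals a proportionally large gap. Near such a gap, scaling functions have bounded cost. The underlying local independence of scaling functions is due to Meyer (1991) and Lemarié and Malgouyres (1991).

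### 4.2 Cells and Lifting

Fix $M=2^c\ge100L$ with $c\ge c_1+2$. A *cell* of *level* $\ell\ge1$ is a dyadic interval of length $M^\ell$. Its *parent* is the cell of level $\ell+1$ containing it, and $x_v$ denotes the left endpoint of the cell $v$. Pairs of level $\ell$ are pairs of height $c\ell$. The top level $\ell^*$ is the largest with at least $M$ cells. We may assume $\ell^*\ge2$, since otherwise $N<M^3$ and Theorem 2 is trivial.

For a cell $v$ of level $\ell<\ell^*$, let $\Phi_v$ be the span of the $\phi_{i,l}$ with $i=c\max(\ell-2,0)$ that start within $L+2$ cells of $v$. Its elements are supported within $(L+4)M^\ell$ of $x_v$. For a top cell, put $\Phi_v=V_{c(\ell^*-2)}$. In both cases $\dim\Phi_v\le C$.

Below the top, the *lift* of $f\in\Phi_v$ is its orthogonal projection on $V_{c(\ell-1)}$. The lift belongs to $\Phi_u$ whenever $u$ is the parent of $v$ or of a cell adjacent to $v$. The difference between $f$ and its lift is spanned by a fixed set $\Psi_v$ of wavelets. For a top cell, let $\Psi_v$ span $\Phi_v$. Choose a power of two $C_1$, depending only on $\varphi$, with $|\Psi_v|\le C_1$ for all $v$. One lift then changes the cost by at most $C_1$.

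### 4.3 Peeling, Grouping, and Routing

The rule has three steps. Ties are broken in any way that depends only on $y$.

*Peeling.* Put $r_0=y$. Suppose that $1\le\ell<\ell^*$ and $r_{\ell-1}\in\tilde V_{c(\ell-1)}$. A cell of level $\ell$ is a *defect* if $r_{\ell-1}$ is not regular on the pair formed by the cell and its right neighbor. A *block* is a maximal run of cells lying within $L+1$ cells of a defect. For each block $B$, choose $f_B\in\tilde V_{c(\ell-1)}$, supported in $B$, such that

$$r_{\ell-1}-f_B\text{ is regular on every pair of level }\ell'\text{ that meets }B, \tag{4.1}$$

with $\ell'\le\ell^*$ as large as possible. We show in Appendix C that $\ell'\ge\ell$ is attainable. No pair of level $\ell$ meets two blocks, so $r_\ell=r_{\ell-1}-\sum_Bf_B$ belongs to $\tilde V_{c\ell}$.

Let $T$ consist of all defects and all top cells. Apply Lemma 2, result 1, to the $f_B$ and to $r_{\ell^*-1}$; at level 1, use unit vectors instead. This gives

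$$y=\sum_{v\in T}f_v\ \text{ on }X,\qquad f_v\in\Phi_v. \tag{4.2}$$

*Grouping.* For a set $\Lambda$ of cells containing the top cells, let $\hat\Lambda$ consist of its members and their ancestors. A *row* is a maximal run of adjacent cells of $\hat\Lambda$ at one level. The parents of the cells of a row lie in a single row, so the rows form a rooted tree.

Consider partitions of the row tree of $\hat T$ into connected parts $Q$, where the top row of each part either is the root or has at most two cells. Let $|Q|$ be the number of rows of $Q$, and let $f_Q$ be the sum of its $f_v$. Choose the partition $\mathcal P$ minimizing

$$\sum_{Q\in\mathcal P}\{|Q|-1+\kappa(f_Q)\}. \tag{4.3}$$

Discard the parts with $\kappa(f_Q)=0$. In each remaining part, lift the $f_v$ through the part and then one level further. This expresses $f_Q$ through the sets $\Psi_v$ of the cells of $Q$ and one remainder $\eta\in\Phi_u$, where $u$ is the parent of a cell in the top row. The part containing the root leaves no remainder.

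*Routing.* For each cell $v$ and each power of two $s$, fix a set $\Gamma(v,s)$ of at most $3s\dim\Phi_v$ wavelets that represents on $X$ every element of $\Phi_v$ of cost at most $3s$. Such a set is obtained by choosing, among those elements, a basis of their span. It does not depend on $y$.

Discard remainders of cost zero. For any other remainder $\eta$, take $s$ with $s\le\kappa(\eta)<2s$, and put $q=\max\{1,s/(4C_1)\}$. Lift $\eta$ between $q-1$ and $2q-2$ times, so as to arrive at a cell $v$ whose level is divisible by $q$. The cost stays in $[s/2,3s]$ along this route. If $q\ge2$, the route cannot reach the top, where all costs are at most $C_1<s/2$. Finally, represent the lifted remainder by $\Gamma(v,s)$.

## 5. CONCLUDING REMARKS

Sparse wavelet representations are generally not unique on irregular designs, but a continuous choice among them costs only a constant factor in length. Three limitations should be kept in mind.

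First, outside the Haar case our construction evaluates $\kappa$ exactly, so it is an existence proof. We have no useful bound on its Lipschitz constant, and the constant $C$ is large. Second, the estimator of Theorem 3 still jumps, as hard thresholding does, although by an amount that is bounded independently of the signal. Third, the proof cuts a circle at gaps and so is univariate. Whether Theorem 2 holds for smooth wavelets on images with missing pixels is open.

## APPENDIX A: PROOFS OF LEMMA 1 AND THEOREM 1

Let $\mu(y)=E\hat\theta(y+\epsilon)$, and let $v$ bound the variance. Applying the Cauchy–Schwarz inequality to the likelihood ratio gives

$$\|\mu(y')-\mu(y)\|^2\le v\{\exp(\|y'-y\|^2/\sigma^2)-1\}.$$

Subdividing segments shows that $\mu$ is Lipschitz. By the Arzelà–Ascoli theorem, $\mu(t_m\cdot)/t_m$ converges to a Lipschitz map $R$ along some sequence $t_m\to\infty$. Because $A\mu(y)-y$ is bounded, $R$ is an interpolator. Chebyshev's inequality completes the proof of Lemma 1.

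With one point missing, the kernel of the Haar matrix $A$ is spanned by a unit vector $g$. Its $J+1$ nonzero entries have magnitudes $2^{-1/2},\dots,2^{-J/2},2^{-J/2}$. Write $g_S$ for its restriction to $S$.

*Result 1.* Split the support of $g$ into sets $S$ and $S'$ of size $k$, and put $y=Ag_S=-Ag_{S'}$. The interpolator of Lemma 1 has $R(y)=g_S-\alpha g$ for some $\alpha$. If $\alpha\notin\{0,1\}$, this has $2k$ terms. If $\alpha=0$, take $\theta$ supported in $S'$ and close to $-g_{S'}$, with the ratios $\theta_i/g_i$ distinct on $S'$. By continuity, $R(A\theta)=\theta+\alpha'g$ with $\alpha'\ne0$, and this has at least $2k-1$ terms. The case $\alpha=1$ is symmetric. Now apply Lemma 1.

*Result 2.* Comparison with an $n$-term interpolant shows that every minimizer satisfies

$$\|Y-A\tilde\theta\|^2\le2np_\infty. \tag{A.1}$$

Bounded variance would therefore make $\tilde\theta$ stable. Along the sequence in result 1, the minimum of (1.2) would then be at least $(2k-1)p_\infty-o_P(1)$. But the minimum is at most $\|\epsilon\|^2/2+kp_\infty$. Since $k\ge2$ and $P(\|\epsilon\|^2<p_\infty)>0$, this is impossible.

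*Result 3.* For linear $R$, we have $RA=I-g\alpha^T$ for a vector $\alpha$ with $\alpha^Tg=1$. Any column with $\alpha_i\neq0$ has at least $J$ nonzero entries.

Next let $R$ satisfy (1.3), so that $R(0)=0$. Let $S$ index the $k=\lfloor J/(C+1)\rfloor$ largest entries of $g$, and put $y=Ag_S=-A(g-g_S)$. Every representation of $y$ other than $g_S$ has at least $J+1-k>Ck$ terms, so $R(y)=g_S$. Finally, $\|g_S\|^2=1-2^{-k}$ and $\|y\|^2\le2^{-k}$.

*Result 4.* The nonzero columns of height 1 are $\pm2^{-1/2}$ times the unit vectors. Every other column has inner product at most $1/2$ in absolute value with $1_X$. Suppose that all $Y_i>\sqrt2\lambda$, which has probability tending to 1. The fit that uses the $n$ columns of height 1 and leaves the residual $\sqrt2\lambda1_X$ satisfies the Karush–Kuhn–Tucker conditions, strictly for all other columns. It is therefore the unique solution.

## APPENDIX B: PROOF OF LEMMA 2

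For $z\in V_j$, write $z_{i,l}=\langle z,\phi_{i,l}\rangle$. For $i\le j$, the *window* of $z$ at $D_{i,m}$ is $(z_{i,m-L+2},\dots,z_{i,m})$. It determines $z$ on $D_{i,m}$. The windows at the two halves of an interval are obtained from the window at the interval by fixed square matrices $U_0$ and $U_1$.

*The matrices $U_0$ and $U_1$ are invertible.* Put $p=L/2-1$, $H_0(x)=\sum_sh_{2s}x^s$, and $H_1(x)=\sum_sh_{2s+1}x^s$. Orthonormality gives

$$H_0(x)H_0(1/x)+H_1(x)H_1(1/x)=1.$$

Also $H_0(0)\ne0$ and $\deg H_1=p$. Hence $H_0$ and $xH_1$ are coprime.

Regard a window as the functional $x^a\mapsto z_{i,m-a}$ on polynomials of degree at most $2p$. Its values at $x^aH_0$ and $x^aH_1$, for $0\le a\le p$, are $z_{i-1,2m-2a}$ and $z_{i-1,2m-2a+1}$. The left half uses all these polynomials except $H_1$, and the right half uses all except $x^pH_0$.

A linear dependence for the left half has the form $FH_0=GxH_1$ with $\deg F\le p$. One for the right half has the form $FH_0=GH_1$ with $\deg F<p$. In both cases coprimality forces $F=G=0$. Each half thus uses a basis, which proves the claim. Consequently the window at a dyadic interval and the window at any dyadic subinterval determine each other linearly.

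*The dichotomy.* There is a $c_0$ with the following property. If $j\ge c_0$, and $z\in V_j$ has a nonzero window at $D=D_{j,m}$ and vanishes on $X\cap D$, then some dyadic subinterval of height $j-c_0$ contains no design point.

This is clear for the Haar basis. Otherwise, translate $D$ to the origin. Normalize the window to a unit vector $w=(w_{2-L},\dots,w_0)$, and put $F_w=\sum_lw_l\varphi(\cdot-l)$. For $t\in D$,

$$2^{j/2}z(t)=\int F_w\big(2^{-j}(t+x)\big)\varphi(x)\,dx=F_w(2^{-j}t)+o(1)$$

as $j\to\infty$, uniformly in $t$ and $w$. If no $c_0$ worked, compactness would give a unit vector $w$ with $F_w=0$ on $[0,1]$. Expand $F_w$ in the orthonormal functions $2^{b/2}\varphi(2^b\cdot-l)$, where $2^b\ge2L$. Those with $0\le l\le L-2$ are supported in $[0,1]$, so their coefficients vanish. But these coefficients form a window, which is the image of $w$ under a product of the matrices $U_0$ and $U_1$. This is a contradiction.

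*Splicing.* Put $c_1=c_0+b$, and let $i\le j-c_1$. Suppose that $z\in V_j$ vanishes on $X\cap D$. If its window at $D$ is zero, all its windows inside $D$ are zero. Otherwise, $D$ contains $2L$ consecutive intervals of height $i$ without design points. In either case there is an index $q$ such that $D_{i,q-L+2},\dots,D_{i,q}\subset D$ and

$$z_{i,l}\phi_{i,l}=0\ \text{ on }X\quad\text{for }q-L+2\le l\le q. \tag{B.1}$$

In the second case, these $\phi_{i,l}$ themselves vanish on $X$.

Now let $z',z''\in V_j$ agree on $X\cap D$, and apply (B.1) to their difference. The series that takes its coefficients from $z'$ up to index $q$, and from $z''$ afterward, agrees with $z'$ at the design points up to the end of $D_{i,q}$. It agrees with $z''$ at the later design points.

*Result 1.* For each pair $D_{j,m}\cup D_{j,m+1}$, choose $z^{(m)}\in V_j$ agreeing with $f$ there. Take $z^{(m)}=0$ if the pair misses the support of $f$. Splice $z^{(m-1)}$ to $z^{(m)}$ inside $D_{j,m}$, for every $m$. The result agrees with $f$ on $X$ and uses only the stated $\phi_{i,l}$.

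*Result 2.* Let $i=j-2-c_1$. Splice 0 to $z$ in the first eighth of $P$, and $z$ to 0 in the last eighth. This represents $z1_P$ on $X$ by at most $2^{c_1+3}$ terms $z_{i,l}\phi_{i,l}$ with $D_{i,l}\subset P$.

Consider a term with $z_{i,l}\ne0$, and let $D$ be the half of $P$ containing $D_{i,l}$. The window of $z$ at $D$ is nonzero, and hence so is its window at the outer quarter of $D$. Thus $D$ contains an interval $D_{i,q}$ such that $\phi_{i,q-L+2},\dots,\phi_{i,q}$ vanish on $X$.

For any element of $V_j$, the window at $D_{i,q}$ linearly determines the window at $D$, and hence the inner product with $\phi_{i,l}$. So some combination $\zeta$ of these vanishing functions satisfies $\phi_{i,l}-\zeta\in V_i\cap V_j^\perp$. This difference involves only the boundedly many wavelets of heights $i+1,\dots,j$ that meet its support, and it equals $\phi_{i,l}$ on $X$. Therefore $\kappa(\phi_{i,l})\le C$, and result 2 follows.

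## APPENDIX C: PROOF OF THEOREM 2

### C.1 Peeling Is Well Defined

We show that (4.1) can be met with $\ell'=\ell$. Write $r=r_{\ell-1}$. If $B$ is the whole circle, take $f_B=r$. Otherwise, let $a$ and $b$ index the first and last defects of $B$.

On cells $a-L-1$ and $a-L$, the function $r$ agrees with a combination $z^-$ of the $\phi_{c\ell,l}$ with $a-2L+1\le l\le a-L$. On cells $b+L$ and $b+L+1$, it agrees with a combination $z^+$ of those with $b+2\le l\le b+L+1$. Note that $z^-$ vanishes on cell $a$ and $z^+$ vanishes on cell $b+1$.

Define $r'$ to be $z^-$ on cells $a-L-1,\dots,a$, to be $z^+$ on cells $b+1,\dots,b+L+1$, to be zero in between, and to be $r$ outside $B$. Then $r'$ is regular on every pair of level $\ell$ meeting $B$. The function $f_B=r-r'$ is supported in $B$ and belongs to $\tilde V_{c(\ell-1)}$, as required.

### C.2 Quiet and Busy Cells

Let $\Lambda$ be a set of cells containing the top cells. For $v\in\hat\Lambda$ of level $\ell$, put

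$$\Lambda(v)=\{u\in\Lambda:\ \operatorname{level}(u)\le\ell+1,\ \operatorname{dist}(x_u,v)\le M^{\ell+2}\}.$$

Call $v$ *quiet* if all members of $\Lambda(v)$ have level at most $\ell-1$ and their left endpoints are within $M^{\ell-1}$ of one another. Otherwise call $v$ *busy*. Members of $\Lambda$ are busy, and quiet cells have level at most $\ell^*-2$. We claim that

$$\#\{\text{busy cells}\}\le C|\Lambda|. \tag{C.1}$$

The count is of the type used for well-separated pair decompositions (Callahan and Kosaraju 1995). Each $u\in\Lambda$ violates the level requirement for at most $C$ cells.

For the distance requirement, let $P_0=\{x_u:u\in\Lambda\}$, and let $P_i$ be a maximal $M^i$-separated subset of $P_{i-1}$. Each point of $P_0$ is within $2M^i$ of $P_i$. Suppose that only the distance requirement fails at $v$. Then $\ell\ge2$, and two distinct points of $P_{\ell-2}$ lie within $2M^{\ell+2}$ of $v$. They cannot both belong to $P_{\ell+3}$, so one of them is discarded at a step between $\ell-1$ and $\ell+3$. A point is discarded only once, so it accounts for at most $C$ cells. This proves (C.1).

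### C.3 Location of the Defects

Fix $S$ with $k=|S|\ge1$, and let $y=A\theta$ with $\operatorname{supp}\theta\subset S$. Attach $\psi_{i,l}$ to the cell of level $\min(\lceil i/c\rceil,\ell^*)$ containing its starting point, and attach $\phi_{J,0}$ to a top cell. A wavelet attached to a cell $v$ of level $\ell$ belongs to $\Phi_v\cap V_{c(\ell-1)}$. Below the top, it is supported within $L$ cells of $v$. At most $C$ wavelets are attached to any cell.

Let $\Lambda_0$ consist of the top cells and the cells to which members of $S$ are attached. We construct a set $\Lambda\supset\Lambda_0$, depending on $S$ but not on $y$, with

$$T\subset\Lambda,\qquad|\Lambda|\le Ck. \tag{C.2}$$

First, every defect of level $\ell$ is within $L+1$ cells of a level-$\ell$ cell of $\hat\Lambda_0$. Indeed, $r_{\ell-1}$ is an element of $V_{c\ell}$, plus the terms of $y$ attached at levels at most $\ell$, minus the earlier $f_B$. Those terms are supported within $L$ cells of $\hat\Lambda_0$. By induction, the earlier $f_B$ are supported within one level-$\ell$ cell of $\hat\Lambda_0$. The pair of a defect must meet one of these supports.

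From the parent of each busy cell of $\hat\Lambda_0$, follow the ancestors for as long as they are quiet. By (C.1), this gives at most $Ck$ chains, and they cover all quiet cells. Consider one chain $v_a,\dots,v_b$, indexed by level. We show that defects close to it can occur at only boundedly many levels, which do not depend on $y$.

The set $\Lambda'=\Lambda_0(v_\ell)$ is the same along the chain. It increases with $\ell$, and quietness of $v_{\ell+1}$ gives the reverse inclusion. Fix $x\in v_a$ that is the left endpoint of a member of $\Lambda'$, and let $\Omega$ be the set of points within $M^{b+1}$ of $x$. Members of $\Lambda_0\setminus\Lambda'$ of level at most $b$ have left endpoints more than $M^{b+2}$ from $x$. Hence each block of level $\ell\le b$ either misses $\Omega$ or lies within $(2L+3)M^\ell+M^{a-1}$ of $x$. Call blocks of the second kind *near*.

Let $G\in V_{cb}$ be the sum of the terms of $y$ attached above level $b$. Let $z_\ell$ be the sum of the terms attached to $\Lambda'$, minus the $f_B$ of the near blocks of level at most $\ell$. For $a-1\le\ell\le b$,

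$$r_\ell=G+z_\ell\quad\text{on }X\cap\Omega,$$

and $z_\ell$ is supported within $(2L+4)M^\ell$ of $x$. It follows that $z_\ell\in\tilde V_{c\ell}$. It also follows that, for $\ell\ge a$, a near block of level $\ell$ exists exactly when $z_{\ell-1}\notin\tilde V_{c\ell}$.

Let $Z$ be the space of elements of $\tilde V_{c(a-1)}$ supported within $(2L+4)M^{a-1}$ of $x$. It does not depend on $y$, and $\dim Z\le C$. Suppose that $\ell$ is the first level in $[a,b]$ with a near block. Then $z_{\ell-1}=z_{a-1}\in Z$, so

$$Z\cap\tilde V_{c\ell}\ne Z\cap\tilde V_{c(\ell-1)}. \tag{C.3}$$

At most $\dim Z$ levels satisfy (C.3).

At this level, $z_{\ell-1}$ is supported in $v_\ell$ and its two neighbors. Since $L+1\ge3$, there is a single near block $B$, and it contains this support. The choice $f_B=z_{\ell-1}$ achieves $\ell'=b$ in (4.1). The choice actually made is at least as good, so $z_\ell\in\tilde V_{cb}$. No further near block therefore occurs up to level $b$.

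Let $\Lambda$ consist of all cells within $L+1$ cells of a busy cell of $\hat\Lambda_0$, or of a chain cell $v_\ell$ satisfying (C.3). Then (C.2) holds.

### C.4 A Comparison Partition

From now on, quiet and busy refer to $\Lambda$. For $v\in\Lambda$, let $F_v\in\Phi_v$ be $f_v$ minus the terms of $y$ attached to $v$, where $f_v=0$ for $v\notin T$. By (4.2), $\sum_vF_v=0$ on $X$. We claim that, for every quiet cell $v$,

$$\kappa\Big(\sum_{u\in\Lambda(v)}F_u\Big)\le C. \tag{C.4}$$

Let $v$ have level $\ell$, and let $x\in v$ be the left endpoint of a member of $\Lambda(v)$. Choose a pair $P$ of level $\ell$ whose midpoint is within $M^\ell/2$ of $x$. The sum in (C.4) is supported within $(L+5)M^{\ell-1}<M^\ell/4$ of $x$. It therefore vanishes outside $P$ and on the two outer eighths of $P$.

The other $F_u$ of level at most $\ell+1$ vanish on $P$. Those of higher level add up to some $-z\in V_{c\ell}$. Hence the sum in (C.4) equals $z1_P$ on $X$, and Lemma 2, result 2, proves the claim.

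Call a row of $\hat\Lambda$ quiet if it contains a quiet cell $v$. Such a row has at most two cells and contains no member of $\Lambda$. The members of $\Lambda$ below it are exactly those of $\Lambda(v)$. Cut the row tree of $\hat\Lambda$ just above every quiet row, and call the pieces *zones*.

For a zone, let $\nu$ be the number of cells in its nonquiet rows. By (C.1), the values of $\nu$ add up to at most $Ck$. We claim that

$$\kappa\Big(\sum_{v\text{ in the zone}}f_v\Big)\le C\nu. \tag{C.5}$$

If $\nu=0$, the sum is empty. Otherwise, the sum of the $F_v$ over the zone is the sum over the subtree at its top row, minus the sums over at most $M(\nu+2)$ subtrees with quiet top rows. Each of these has bounded cost by (C.4), or zero cost in the case of the root. At most $C\nu$ wavelets are attached to the zone, and (C.5) follows.

Each row of $\hat T$ lies in a row of $\hat\Lambda$. This map $\pi$ preserves parents, and a quiet row or the root has at most one preimage. Call a row of $\hat T$ quiet if its image is quiet. Cutting just above the quiet rows gives a partition $\mathcal P^*$ that is allowed in (4.3). Each part $Q$ of $\mathcal P^*$ contains exactly the members of $T$ in the corresponding zone. By (C.5), for a suitable constant $C_2\ge1$,

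$$|Q|-1+\kappa(f_Q)\le C_2\nu. \tag{C.6}$$

Give the top row of each zone the weight $\omega=C_2\nu$, and give all other rows weight zero. These weights do not depend on $y$, and their total is at most $Ck$.

### C.5 Location of the Groups

Put $C_3=4+5C_1$. Call a row of $\hat\Lambda$ *heavy* if it is the top of a connected set $K$ of rows with $|K|\le C_3\omega(K)$.

There are at most $Ck$ heavy rows, by a tree form of the rising sun lemma. Let $\sigma(\rho)$ be the maximum of $C_3\omega(K)-|K|$ over connected sets with top $\rho$. Then

$$\sigma(\rho)=C_3\omega(\rho)-1+\sum_{\rho'\text{ child of }\rho}\sigma(\rho')_+,$$

and $\rho$ is heavy exactly when $\sigma(\rho)\ge0$. Summing this identity over the heavy rows bounds their number by $C_3$ times the total weight.

Let $\mathcal C$ consist of the cells in rows that are nonquiet or heavy. Then $\mathcal C$ does not depend on $y$, and $|\mathcal C|\le Ck$. We show that grouping and routing visit only cells of $\mathcal C$.

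Let $\rho$ be the top row of a part of $\mathcal P^*$. Let $K$ consist of the rows that can be reached from $\rho$ by descending along edges internal to parts of $\mathcal P$ or of $\mathcal P^*$. Then $K$ is a union of parts of $\mathcal P^*$. Every part of $\mathcal P$ that meets $K$ lies inside $K$, except possibly the part $Q_0$ containing $\rho$.

Let $e$ and $e^*$ count the edges of $K$ internal to parts of $\mathcal P$ and $\mathcal P^*$, respectively. Let $\alpha$ and $\alpha^*$ be the sums of $\kappa(f_Q)$ over the parts of the two partitions that meet $K$. Writing $\omega_K=\omega(\pi K)$, we have from (C.6) that

$$e^*+\alpha^*\le\omega_K,\qquad|K|\le1+e+e^*.$$

Now modify $\mathcal P$ by using the parts of $\mathcal P^*$ inside $K$ and replacing $Q_0$ by $Q_0\setminus K$. The new partition is allowed in (4.3). There are two cases.

*Case 1: $Q_0\not\subset K$.* The function $f_{Q_0\setminus K}$ is the sum over the parts of $\mathcal P$ meeting $K$, minus the sum over the parts of $\mathcal P^*$ in $K$. Its cost is thus at most $\alpha+\alpha^*$. Minimality of $\mathcal P$ gives

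$$e+1+\alpha\le e^*+\alpha^*+(\alpha+\alpha^*).$$

Hence $|K|\le2\omega_K$, and $\pi\rho$ is heavy.

*Case 2: $Q_0\subset K$.* Minimality gives $e+\alpha\le e^*+\alpha^*$, so

$$\alpha\le\omega_K,\qquad|K|-1+\alpha\le2\omega_K. \tag{C.7}$$

Let $Q$ be a part of $\mathcal P$ that is not discarded. Ascend from $Q$ to the first row $\rho$ that is the top of a part in both partitions. The associated set $K$ contains $Q$ and falls under Case 2 with $\alpha\ge1$. By (C.7), $|K|\le2\omega_K$, so $\pi\rho$ is heavy. Every other quiet row of $K$ is joined to its parent within a part of $\mathcal P$, so its image is heavy by Case 1. Thus all cells of $K$ belong to $\mathcal C$.

The rows of $K$ contain at most $2|K|+\omega_K\le5\omega_K$ cells. The remainder of $Q$ therefore has cost

$$\kappa(\eta)\le\alpha+5C_1\omega_K\le(1+5C_1)\omega_K.$$

Its route ends at most $1+\kappa(\eta)$ levels above $\rho$. Adjoining the path from $\rho$ to $K$ gives a connected set of at most $C_3\omega_K$ rows. So every row on the route above $\rho$ has a heavy image. This proves the assertion about $\mathcal C$.

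### C.6 Counting the Wavelets

The sets $\Psi_v$ with $v\in\mathcal C$ contain at most $Ck$ wavelets. It remains to count those in the sets $\Gamma(v,s)$ that are used for some $y\in\operatorname{span}A_S$.

Say that a power of two $s$ is *present* at a cell $u$ if $\Phi_u$ has an element of cost in $[s/2,3s]$. At most $4\dim\Phi_u$ values are present at $u$. To see this, take every fourth present value, in increasing order, with a witness for each. The cost of each witness exceeds the total cost of the preceding ones. By subadditivity, the witnesses are linearly independent.

For each $(v,s)$ that is used, choose one route ending there. Charge $(v,s)$ to the combinations $(u,s)$, where $u$ runs over the last $q$ cells of that route. These cells belong to $\mathcal C$, and $s$ is present at each of them. No $(u,s)$ is charged twice, because $v$ is the first cell at or above $u$ whose level is divisible by $q$. Since $s\le4C_1q$,

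$$\sum_{(v,s)\text{ used}}|\Gamma(v,s)|\le C\sum_{(v,s)\text{ used}}q\le C|\mathcal C|\le Ck.$$

Let $S^+$ be the union of all these sets $\Psi_v$ and $\Gamma(v,s)$. The rule of Section 4.3 then satisfies (3.1).

### C.7 Continuity

Choose finitely many hyperplanes through the origin of $\mathbb R^n$, including the coordinate hyperplanes, such that every proper subspace $\operatorname{span}A_S$ is an intersection of some of them. Barycentric subdivision of their arrangement gives a finite decomposition of $\mathbb R^n$ into simplicial cones that meet along faces. Each $\operatorname{span}A_S$ is a union of these cones.

Define $R$ at one generator of each ray by the rule of Section 4.3, and extend it linearly on each cone. Then $R$ is a continuous, positively homogeneous interpolator with finitely many linear pieces. Any $y\in\operatorname{span}A_S$ is a nonnegative combination of generators lying in the same span, so $\operatorname{supp}R(y)\subset S^+$. For empty $S$, use $R(0)=0$. This proves Theorem 2.

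## APPENDIX D: PROOF OF THEOREM 3

By (A.1), $E\|A\tilde\theta-A\theta\|^2$ is bounded in $\theta$. Since $R$ is Lipschitz, so is $E\|\hat\theta-R(A\theta)\|^2$. Together with Theorem 2, this proves result 1.

For result 2, let $\Pi_U$ be the projection on $\operatorname{span}A_U$, and put $\xi=\max_U\{\|\Pi_U\epsilon\|^2-\lambda^2|U|/8\}$. Then

$$E\exp\{\xi/(4\sigma^2)\}\le\sum_U(\sqrt2/N)^{|U|}\le e^{\sqrt2},$$

so $E\xi\le4\sqrt2\sigma^2$. Write $\Delta(\beta)=\|A\beta-A\theta\|^2+\lambda^2\|\beta\|_0$, and let $U$ be the union of the supports of $\tilde\theta$ and $\beta$. By minimality,

$$\Delta(\tilde\theta)-\Delta(\beta)\le2\langle\epsilon,A\tilde\theta-A\beta\rangle\le4\|\Pi_U\epsilon\|^2+\tfrac14\|A\tilde\theta-A\beta\|^2\le4\xi+\tfrac12\{\Delta(\tilde\theta)+\Delta(\beta)\}.$$

Thus $E\Delta(\tilde\theta)\le3\Delta(\beta)+46\sigma^2$, and result 2 follows from result 1.

## APPENDIX E: PROOF OF THEOREM 4

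Let $y=A\theta$ with $k=\|\theta\|_0\ge1$. Let $a_v$ be the mean of the full signal $W^T\theta$ over the smallest dyadic interval containing the node $v$. Call $v$ *active* if $a_v$ differs from the value at one of its children. Each nonzero coefficient can make only one node active, so there are at most $k$ active nodes. If both children of $v$ are unmarked, $a_v$ is the average of their values.

On a subtree without active nodes, $y$ is constant. Hence $\mu_v\ne a_v$ requires that $v$, or the child split in step 1, either is active or has active nodes in the subtrees of both its children. There are at most $2k$ nodes of these two kinds. So $\mu_v\neq a_v$ for at most $4k$ nodes, none of them a leaf.

Let $v$ be an internal checkpoint. The nodes at depths $1,\dots,H_v-1$ below it are unmarked. Each average in step 2 would therefore equal $a_v$ if $\mu$ were replaced by $a$. If $m_v\ne a_v$, then at least $H_v/2$ of the depths $0,\dots,H_v-1$ contain a node with $\mu_u\ne a_u$. Different checkpoints involve different internal nodes, so

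$$\sum_{v:\,m_v\ne a_v}H_v\le8k. \tag{E.1}$$

First suppose that $m=a$ in (3.2). If $d(v)\ge2$, all nodes down to depth $H_v$ below $v$ are unmarked, and the bracket involves only the $\chi_u$ with $u$ active. If $d(v)\le1$, then $H_v=1$, and the bracket vanishes unless $v$ is active, in which case it uses at most three columns. The total is at most $3k+1$ columns.

Now change one value $m_u$, and let $v$ be the checkpoint above $u$, if there is one. The change affects the expansion of $1_u$, at most $H_v$ of the functions $\chi$, and the expansion of $1_v$. That is at most $(2H_u+1)+(3H_v+1)$ columns. Since $d(u)\ge H_v-1$, we have $H_v\le3H_u$, so the count is at most $13H_u$. By (E.1), the output has at most $3k+1+104k\le108k$ terms.

Each $m_v$ is 1-Lipschitz in the maximum norm. Within a bracket, the coefficient of each $\chi_u$ is therefore 1-Lipschitz and that of $1_v$ is 2-Lipschitz. The coefficients in the expansion of $1_v$ have absolute sum at most $2^{d(v)+1}\le2N$. Passing to columns of $A$ multiplies coefficients by at most $N^{1/2}$. The Lipschitz constant is thus at most $N^{1/2}(n+4nN)\le5N^{5/2}$.

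Finally, the tree has $2n-1$ nodes and depth at most $J$, so its construction and the three steps take $O(nJ)$ operations.
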